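# Differential approximation results for graph-coloring and set covering: beyond the semi-local bound for sets of size 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that partitioning a set into the fewest members of a hereditary family, all of size at most 3, is approximable in deterministic polynomial time within differential ratio $5/6+c$, where $c=10^{-15}$. It follows that unweighted 3-set cover is approximable within standard ratio $4/3-2c$. Both ratios hold for coloring graphs with no independent set of size 4. The previous bounds, 5/6 and 4/3, were obtained by Duh and Fürer in 1997. Finally, for arbitrary graphs, we raise the differential ratio of graph-coloring, and the standard ratio of unweighted maximum spanning star forest, from 193/240 to 22/27.

## 1 Introduction

Let $V$ be a set of $n$ elements, and let $\mathcal F$ be a family of subsets of $V$ that contains all singletons and is closed under taking subsets. The *minimum hereditary partition problem* (min_HP) asks for a partition of $V$ into as few members of $\mathcal F$ as possible. We assume that membership in $\mathcal F$ can be tested in polynomial time. We write min_3HP for the case where all members have size at most 3. Graph-coloring is min_HP for the family of independent sets. Unweighted 3-set cover, where $V$ must be covered by the fewest sets from a list of sets of size at most 3, is equivalent to min_3HP. Both problems are **NP**-hard.

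For an instance $I$, let $\beta(I)$, $\omega(I)$ and $\lambda(I)$ be the best value, the worst value and the value found by an algorithm. The *standard ratio* is $\lambda/\beta$ and the *differential ratio* is $(\omega-\lambda)/(\omega-\beta)$. For min_HP the worst solution consists of singletons, so $\omega=n$, and differential ratio $\delta$ means

$$\lambda\leqslant\beta+(1-\delta)(n-\beta).\tag{1}$$

For coloring, this measures the number of colors saved.

Our starting point is the work of Monnot, Paschos and Toulouse [10] on the traveling salesman problem with distances 1 and 2. They reach differential ratio 3/4 by computing an optimal matching structure and repairing it by exchanges, and they derive a better standard ratio from the differential one. Graph-coloring, one of their introductory examples, has been attacked by the same combination of matchings and exchanges. We show, for sets of size 3, that the bound given by this approach is not the threshold of approximability.

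The differential ratio of coloring was raised from 1/2 ([3]) to 2/3 ([8]), 3/4 ([7]) and 289/360 ([4]). The best bound that we know is 193/240 ([1]), which also holds for maximum spanning star forest. The last two results rest on the *semi-local optimization* of Duh and Fürer [4], in which triples are exchanged locally and the remaining elements are matched optimally. It solves min_3HP within differential ratio 5/6 and standard ratio 4/3. Later work on $k$-set cover ([5, 11]) improves the ratios for $k\geqslant4$. To our knowledge, the ratios for $k=3$ have not been improved.

Here we show that min_3HP is approximable within differential ratio $5/6+c$, and hence 3-set cover within standard ratio $4/3-2c$, for $c=10^{-15}$. We have not optimized this constant. The main observation concerns gluing two elements together. As long as this forces no further singleton blocks, it leaves the semi-local guarantee unchanged when the two elements lie in different optimal blocks, and improves the guarantee when they lie in the same one. We use a linear program to find pairs that are likely to be of the second kind. If there are few such pairs, its solution is so spread out that it can be rounded directly.

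That direct rounding is the nibble of Rödl [12], in the fractional form studied by Kahn [9]. We generate the constraints of the program from failed attempts at rounding, as in [2]. We do not reach 5/6 for sets of arbitrary size. For these we prove the ratio 22/27 (section 4).

In what follows, a *partition* is always a partition into nonempty members of $\mathcal F$, called *blocks*. A block is a *single*, a *pair* or a *triple* if it has size 1, 2 or 3, and it is *large* if it has size at least 3. We denote by $a_1(A)$ and $a_2(A)$ the numbers of singles and pairs of a partition $A$, and by $s(I)$ the least number of singles in a partition of $I$. For $U\subseteq V$, $I[U]$ is the instance restricted to $U$. Finally, $[\mathcal E]$ is 1 if $\mathcal E$ holds and 0 otherwise, and $z^+=\max\{z,0\}$.

## 2 Approximation preserving reductions for min_HP

The following standard correspondences allow us to work with partitions only. A spanning star forest of a graph is a spanning subgraph whose components are stars, and its value is its number of edges.

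**Theorem 1.** *If min_HP is approximable within differential ratio $\delta$, then so is graph-coloring, and maximum spanning star forest is approximable within standard ratio $\delta$. If min_3HP is approximable within differential ratio $\delta$, then so is the coloring of graphs with no independent set of size 4. In that case this coloring problem and 3-set cover are approximable within standard ratio $3-2\delta$.*

**Proof.** The coloring problems are special cases of min_HP and min_3HP.

For set cover, let $\mathcal F$ consist of all subsets of the given sets. A cover yields a partition, and a partition yields a cover, without increase in size. When blocks have size at most 3 we have $n-\beta\leqslant2\beta$, so (1) gives $\lambda\leqslant(3-2\delta)\beta$.

For star forests, apply the same construction to the closed neighborhoods. Covers are then dominating sets. A dominating set of size $k$ gives a spanning star forest with $n-k$ edges, and conversely. The differential ratio is therefore the standard ratio of the forest. ∎

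## 3 Approximating min_3HP

### 3.1 Exchanges and semi-local optimization

This subsection applies to any instance of min_HP. Lemmata 1 and 2 are essentially due to Duh and Fürer [4]. We prove them in the form that we need.

**Lemma 1.** *Let $A$ and $O$ be two partitions of the same instance.*

*(a) If $a_1(A)+a_2(A)>|O|$, there is a partition with $|A|-1$ blocks whose large blocks are those of $A$ and at most two others, each of size at most 4.*

*(b) If $a_1(A)>a_1(O)$, there is a partition $A'$ with $|A'|\leqslant|A|$ and $a_1(A')<a_1(A)$. Its large blocks arise from those of $A$ either by adding at most one triple, or by deleting one element from one block (which may then cease to be large).*

**Proof.** Form a multigraph whose vertices are the blocks of $O$. Each pair of $A$ is an edge, possibly a loop, joining the blocks that contain its elements. Each single of $A$ is a half-edge at the block containing it. Call edges and half-edges *links*. A loop contributes 2 to the degree and a half-edge contributes 1.

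For a set $L$ of links, let $N(L)$ be the set of vertices that it touches. To *exchange along $L$* is to replace the blocks in $L$ by the nonempty intersections of their union with the blocks of $O$. This removes $|L|$ blocks and creates $|N(L)|$ blocks, whose sizes are the degrees in $L$.

(a) Take a minimal $L$ with $|L|>|N(L)|$. By minimality, $|L|=|N(L)|+1$ and no degree in $L$ equals 1. The degrees sum to at most $2|N(L)|+2$. So at most two of them exceed 2, and none exceeds 4. Exchange along $L$.

(b) Some connected component $K$ contains more half-edges than singles of $O$. If $K$ has two half-edges, exchange along them and a path joining them. This creates only pairs and saves one block.

Otherwise $K$ has exactly one half-edge and contains no single of $O$. If $K$ has a cycle, exchange along the cycle, the half-edge and a shortest path between them. This creates pairs and one triple, and saves one block.

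If $K$ is a tree, its degrees sum to $2|K|-1$, so some vertex $P$ has degree 1. As $|P|\geqslant2$, some $v\in P$ lies in a large block of $A$. Exchange along the half-edge and the path from it to $P$. This keeps the number of blocks, and creates pairs and one single contained in $P$. Move $v$ from its large block to this single. ∎

The *completion* of a family of disjoint large blocks is obtained by covering the other elements with a maximum matching of pairs and with singles. Among the partitions having exactly these large blocks, it minimizes both the number of blocks and the number of singles.

```
BEGIN (*SEMI_LOCAL*)
   A ← the partition into singles;
   REPEAT
      FOR all families T of disjoint blocks obtained from the large
          blocks of A by removing at most one block and adding
          at most two blocks of size 3 or 4 DO
         compute the completion A' of T;
      OD
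      IF some (|A'|, a1(A')) is lexicographically less than (|A|, a1(A))
         THEN A ← A' FI
   UNTIL A is unchanged;
   OUTPUT A;
END. (*SEMI_LOCAL*)
```

There are at most $(n+1)^2$ improvements, so the procedure is polynomial. We fix its tie-breaking once and for all.

**Lemma 2.** *The output $A$ of* `SEMI_LOCAL` *satisfies $a_1(A)=s(I)$ and, for every partition $O$,*
$$3|A|\leqslant n+s(I)+|O|.$$

**Proof.** Neither case of lemma 1 can apply to $A$. Hence $a_1(A)=s(I)$ and $a_1(A)+a_2(A)\leqslant|O|$. Counting elements gives $3|A|\leqslant n+2a_1(A)+a_2(A)$. ∎

In particular, $s(I)$ is computable in polynomial time. The next lemma says that superfluous singles can be removed with little damage to the large blocks.

**Lemma 3.** *For every partition $O$ there are a partition $R$ with $a_1(R)=s(I)$ and integers $\ell(P)\geqslant0$, $P\in O$, with*
$$\sum_{P\in O}\ell(P)\leqslant a_1(O)-s(I),$$
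*such that, whenever $|P|-\ell(P)\geqslant3$, some subset of $P$ of size $|P|-\ell(P)$ is a block of $R$.*

**Proof.** Starting from $O$, apply lemma 1(b) repeatedly, comparing each time with a partition that has $s(I)$ singles. At most $a_1(O)-s(I)$ steps are made. Each step deletes at most one element from the existing large blocks and otherwise leaves them unchanged. Let $\ell(P)$ count the deletions suffered by $P$ while it is large. ∎

### 3.2 Contractions and a relaxation of the optimal partition

For the rest of section 3, $I$ is an instance of min_3HP.

**Definition 1.** Let $M$ be a set of disjoint pairs of $\mathcal F$. The *contraction* $I/M$ is obtained by replacing each pair of $M$ by one new element. A set of elements of $I/M$ is allowed if the original elements that it represents form a member of $\mathcal F$. We put $s_M=s(I/M)$, and we denote by $\lambda_M$ the number of blocks returned by `SEMI_LOCAL` on $I/M$. Finally, $\mathcal D_M$ is the set of triples of $\mathcal F$ that are disjoint from all pairs of $M$ and contain a pair $e$ with $s_{M\cup\{e\}}>s_M$. ∎

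The instance $I/M$ is hereditary and has $n-|M|$ elements. Each of its partitions gives a partition of $I$ with the same number of blocks. A block consisting of one contracted pair counts as a single of $I/M$. Given $M$, all of $s_M$, $\lambda_M$ and $\mathcal D_M$ are computable in polynomial time.

**Lemma 4.** *Let $O$ be a partition of $I$ with $m$ blocks, and suppose that exactly $k$ pairs of $M$ are contained in blocks of $O$. Then*
$$k\leqslant n+m+s_M-3\lambda_M\qquad\text{and}\qquad|O\cap\mathcal D_M|\leqslant a_1(O)+3|M|-s_M.$$

**Proof.** Define a partition $O_M$ of $I/M$ as follows. Each $P\in O$ gives one block, consisting of the uncontracted elements of $P$ and the pairs of $M$ contained in $P$; this block is dropped if it is empty. Each of the other $|M|-k$ pairs of $M$ forms a single. Thus $|O_M|\leqslant m+|M|-k$, and lemma 2 gives
$$3\lambda_M\leqslant(n-|M|)+s_M+(m+|M|-k).$$
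This is the first inequality.

At most $2|M|$ blocks of $O$ meet a pair of $M$, so $a_1(O_M)\leqslant a_1(O)+3|M|$. Apply lemma 3 to $O_M$ in $I/M$, obtaining $R$ and $\ell$. Every $S\in O\cap\mathcal D_M$ is a block of $O_M$. If $\ell(S)=0$, then $S$ is a block of $R$. Contracting any pair $e\subset S$ then turns $R$ into a partition of $I/(M\cup\{e\})$ with $s_M$ singles, contrary to $S\in\mathcal D_M$. So $\ell(S)\geqslant1$ for all these $S$, and the second inequality follows. ∎

We now introduce a variable $x_S$ for each nonempty $S\in\mathcal F$. Write $X_i=\sum_{|S|=i}x_S$ and, for a pair $e$, $x(e)=\sum_{S\supseteq e}x_S$. For an integer $m$, let $\mathcal P_m$ be the polytope defined by

$$x\geqslant0,\qquad\sum_{S\ni v}x_S=1\quad(v\in V),\qquad X_1+X_2+X_3=m,\qquad X_1\geqslant s(I),\tag{2}$$

and, for every set $M$ of disjoint pairs of $\mathcal F$,

$$\sum_{e\in M}x(e)\leqslant n+m+s_M-3\lambda_M,\qquad\sum_{S\in\mathcal D_M}x_S\leqslant X_1+3|M|-s_M.\tag{3}$$

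By lemma 4, $\mathcal P_m$ contains the incidence vector of every partition with $m$ blocks. In particular $\mathcal P_\beta\neq\emptyset$. From (2) we get $n=X_1+2X_2+3X_3$, and so

$$n+m+X_1=3m+X_3,\qquad X_3\leqslant\frac{n-m}2.\tag{4}$$

Put $\sigma=5\cdot10^{-12}$, and let $x$ satisfy (2). Call a pair $e$ *heavy* if $x(e)\geqslant\sigma$. Let $H$ be the total $x$-weight of the triples that contain a heavy pair.

We construct a set $M(x)$ greedily, starting from $M=\emptyset$. As long as some heavy pair $e$ is disjoint from the pairs of $M$ and satisfies $s_{M\cup\{e\}}\leqslant s_M$, we add it to $M$.

**Lemma 5.** *If $x$ satisfies (2), and satisfies (3) for the one set $M=M(x)$, then*
$$\lambda_M\leqslant m+\frac13\left(X_3-\frac\sigma5H\right).$$

**Proof.** By construction $s_M\leqslant s(I)\leqslant X_1$, so $\gamma=X_1-s_M$ is nonnegative.

Since the construction has stopped, a triple containing a heavy pair either meets a pair of $M$ or belongs to $\mathcal D_M$. Triples of the first kind have total weight at most $2|M|$. By (3), those of the second kind have total weight at most $3|M|+\gamma$. Hence $H\leqslant5|M|+\gamma$.

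All pairs of $M$ are heavy. The first inequality of (3), together with (4), therefore gives
$$3\lambda_M\leqslant n+m+X_1-\gamma-\sigma|M|=3m+X_3-(\gamma+\sigma|M|)\leqslant3m+X_3-\frac\sigma5H.\qquad∎$$

### 3.3 Rounding the triples that contain no heavy pair

A *fractional packing* assigns rational weights $y_S\geqslant0$ to triples so that every *load* $d_v=\sum_{S\ni v}y_S$ is at most 1. Its *value* is $Y=\sum_Sy_S$. Its *codegree* is the maximum of $\sum_{S\supseteq e}y_S$ over all pairs $e$. The following lemma is an explicit, deterministic version of the nibble [9, 12].

**Lemma 6.** *Given a fractional packing of value $Y$ and codegree at most $\sigma$, one can find at least $0.89\,Y$ disjoint triples of its support in deterministic polynomial time.*

**Proof.** Put $p=1/100$, $q=1-p$ and $\theta=1/20000$. We first describe one round, applied to a fractional packing of value $Y$ and codegree at most $\eta\leqslant\theta^2$.

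*The random experiment.* Mark each triple $S$ with probability $py_S$. Let $u_v=\prod_{S\ni v}(1-py_S)\geqslant q$, and mark each element $v$ with probability $1-q/u_v$. All marks are independent. An element *survives* if it is unmarked and belongs to no marked triple. A set survives if all its elements do. For $W\subseteq V$,
$$\Pr[W\text{ survives}]=q^{|W|}\prod_S(1-py_S)^{-(|S\cap W|-1)^+}\geqslant q^{|W|}.\tag{5}$$
If $|W|=4$, then $\sum_Sy_S(|S\cap W|-1)^+\leqslant6\eta$. Since $(1-z)^{-1}\leqslant e^{2z}$ for $0\leqslant z\leqslant1/2$, the probability in (5) is then at most $q^4e^{12p\eta}$.

*The triples kept.* Keep the marked triples that meet no other marked triple. They are disjoint and contain no survivor. Their number is at least $N$, the number of marked triples minus the number of ordered pairs of distinct intersecting marked triples. The triples meeting a given one have total weight at most 3, so $\mathbb E N\geqslant(p-3p^2)Y$.

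*The new packing.* Give each surviving triple $S$ the weight $y_S/q^2$, and give all others weight 0. The total weight $Y'$ satisfies $\mathbb EY'\geqslant qY$ by (5). The codegree is at most $\eta/q^2$. The load of $v$ is at most
$$D_v=q^{-2}\sum_{S\ni v}y_S\,[S\setminus\{v\}\text{ survives}],$$
and $\mathbb ED_v\geqslant d_v$ by (5).

In the expansion of $\mathbb ED_v^2$, the terms $(S,S')$ with $S\cap S'=\{v\}$ contribute at most $d_v^2e^{12p\eta}$. For a fixed $S\ni v$, the remaining triples $S'\ni v$ have total weight at most $2\eta$, and the corresponding events have probability at most $q$. Hence
$$\mathbb E(D_v-d_v)^2\leqslant\mathbb ED_v^2-d_v^2\leqslant d_v^2(e^{12p\eta}-1)+2\eta q^{-3}d_v\leqslant3\eta d_v.$$

Now decrease weights at each overloaded element in turn, until all loads are at most 1. The total decrease is at most $\sum_v(D_v-1)^+$. With $z=D_v-d_v$, the inequality $z\leqslant\theta+z^2/(4\theta)$ gives
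$$D_v-1\leqslant z-\theta(1-d_v)\leqslant\theta d_v+\frac{z^2}{4\theta}.$$
So the decrease is at most
$$Z=\sum_v\left(\theta d_v+\frac{(D_v-d_v)^2}{4\theta}\right).$$
As $\sum_vd_v=3Y$ and $\eta\leqslant\theta^2$, we have $\mathbb EZ\leqslant6\theta Y$. We obtain a fractional packing on the survivors, of value at least $Y'-Z$.

*Derandomization.* For every $w\geqslant0$ we have shown that
$$\mathbb E\big(N+w(Y'-Z)\big)\geqslant(0.0097+0.9897\,w)\,Y.\tag{6}$$
The random variable in (6) is a linear combination of polynomially many indicators, each prescribing the values of some of the independent marks. Its conditional expectations can thus be computed exactly in polynomial time. Fixing the marks one at a time yields an outcome that attains the bound in (6).

*Iteration.* Let $w_0=0$ and $w_{i+1}=0.0097+0.9897\,w_i$. We claim that $i$ rounds find at least $w_iY$ disjoint triples whenever the codegree is at most $\theta^2q^{2i}$. This is trivial for $i=0$. For $i+1$, perform one round with $w=w_i$ and apply the induction hypothesis to the new packing. Finally,
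$$w_{300}=\frac{97}{103}\left(1-0.9897^{300}\right)>0.89\qquad\text{and}\qquad\theta^2q^{600}>\sigma.\qquad∎$$

### 3.4 Computation and evaluation of the approximate solution

We use the ellipsoid method in the following form ([6], chapter 6). Let a polytope be defined by rational inequalities of polynomial encoding length. Given a separation oracle, the method finds a point of the polytope or asserts that it is empty, with polynomially many oracle calls and polynomial additional time. If the method returns a point, we submit this point to the oracle as well.

```
BEGIN (*HP3*)
   FOR m ← 1 TO n DO
      run the ellipsoid method on P_m, treating each submitted x as follows:
(i)      IF x violates a constraint of (2) THEN answer with that constraint;
         ELSE
(ii)        M ← M(x);
(iii)       IF x violates (3) for M THEN answer with that constraint;
            ELSE
(iv)           record the partition of I given by SEMI_LOCAL on I/M;
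(v)            apply lemma 6 to x restricted to the triples containing no
               heavy pair, add singles, and record this partition;
               stop the run for this m;
            FI
         FI
   OD
   OUTPUT a smallest recorded partition;
END. (*HP3*)
```

Steps (i) to (v) are polynomial, and the coefficients in (2) and (3) are integers of size $O(n)$. Until a run is stopped, all its answers are correct answers of a separation oracle for $\mathcal P_m$. So `HP3` is polynomial. The run for $m=\beta$ cannot assert that $\mathcal P_\beta$ is empty, and therefore it reaches steps (iv) and (v).

**Theorem 2.** *min_3HP is approximable in deterministic polynomial time within differential ratio $5/6+c$, where $c=10^{-15}$.*

**Proof.** Consider the point $x$ at which the run for $m=\beta$ stops, and put $\Delta=n-\beta$. The weights used in step (v) form a fractional packing of value $Y=X_3-H$ and codegree at most $\sigma$.

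Suppose that $Y\geqslant0.475\,\Delta$. By lemma 6, the partition of step (v) has at most
$$n-2\cdot0.89\cdot0.475\,\Delta=\beta+0.1545\,\Delta$$
blocks, which is at most $\beta+(1/6-c)\Delta$.

Suppose that $Y<0.475\,\Delta$. By (4),
$$X_3-\frac\sigma5H=\left(1-\frac\sigma5\right)X_3+\frac\sigma5Y\leqslant\frac\Delta2-\frac{\sigma\Delta}{200}.$$
By lemma 5, the partition of step (iv) has at most $\beta+(1/6-\sigma/600)\Delta$ blocks, and $\sigma/600>c$.

In both cases (1) holds with $\delta=5/6+c$. ∎

Combining theorems 1 and 2, we get the following.

**Corollary 1.** *Unweighted 3-set cover is approximable in deterministic polynomial time within standard ratio $4/3-2c$. Coloring graphs with no independent set of size 4 is approximable within the same standard ratio, and within differential ratio $5/6+c$.*

## 4 An improvement of the differential ratio for coloring arbitrary graphs

We now allow sets of any size. The algorithm takes large blocks first, under the restriction introduced in [4] that the number of unavoidable singles must not grow. We combine this with exchanges of one block for two. Restricted exchanges of this kind were used for the standard ratio of $k$-set cover in [5, 11]. Our contribution in this section is the differential analysis, which rests on lemma 3.

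```
BEGIN (*HP*)
   WHILE the uncovered elements contain a member of F of size 6 DO
      take it as a block
   OD
   U_6 ← the set of uncovered elements;
   FOR k ← 5, 4 DO
      B ← ∅;
      WHILE adding one set to B, or replacing one set of B by two, gives a
            family of disjoint members of F of size at least k in U_{k+1},
            without increasing s(I[U_{k+1} \ ∪B]) DO
         perform this change
      OD
      take the sets of B as blocks;  U_k ← U_{k+1} \ ∪B;
   OD
   partition U_4 by SEMI_LOCAL;
END. (*HP*)
```

Members of $\mathcal F$ inside $U_6$ have size at most 5, and each change increases $|B|$. So `HP` is polynomial. Put $n_k=|U_k|$ and $s_k=s(I[U_k])$. Then $s_4\leqslant s_5\leqslant s_6$.

Fix an optimal partition $O$. For $k\in\{4,5\}$, apply lemma 3 in $I[U_k]$ to the nonempty sets $P\cap U_k$, $P\in O$. This gives a partition $R_k$ and numbers $\ell_k(P)$, where we put $\ell_k(P)=0$ if $P\cap U_k=\emptyset$. Call $P$ a *$k$-root* if $|P\cap U_k|-\ell_k(P)=k-1$ and $P$ meets $U_{k+1}\setminus U_k$. Let $r_k(P)$ be 1 if $P$ is a $k$-root and 0 otherwise.

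**Lemma 7.** *For $k\in\{4,5\}$, every $P\in O$ satisfies $|P\cap U_k|-\ell_k(P)\leqslant k-1$. The number of $k$-roots is at most $(n_{k+1}-n_k)/k$.*

**Proof.** Let $B$ be the family at the end of phase $k$. If the first assertion failed, $R_k$ would have a block of size at least $k$. This block could be added to $B$, since the rest of $R_k$ has $s_k$ singles.

Suppose that two $k$-roots $P$ and $P'$ meet the same $Q\in B$, in elements $v$ and $v'$. As $k-1\geqslant3$, the partition $R_k$ has blocks $C\subset P$ and $C'\subset P'$ of size $k-1$. Replace $Q$ by $C\cup\{v\}$ and $C'\cup\{v'\}$. The uncovered elements are then partitioned by the other blocks of $R_k$ together with $Q\setminus\{v,v'\}$, which has at least two elements. So the change is permitted, a contradiction. There are thus at most $|B|\leqslant(n_{k+1}-n_k)/k$ roots. ∎

**Theorem 3.** *min_HP is approximable in deterministic polynomial time within differential ratio 22/27.*

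**Proof.** By lemma 2, the number $\lambda$ of blocks produced by `HP` satisfies
$$\lambda\leqslant\frac{n-n_6}6+\frac{n_6-n_5}5+\frac{n_5-n_4}4+\frac{n_4+s_4+\beta}3.\tag{7}$$
For $P\in O$ write $t=|P|$, $h=|P\cap U_6|$, $i=|P\cap U_5|$ and $j=|P\cap U_4|$. Thus $j\leqslant i\leqslant h\leqslant\min\{t,5\}$. All sums below are over $P\in O$.

By lemmata 3 and 7 and the definition of $s_6$, the following five quantities are nonnegative:
$$\sum([j=1]-\ell_4)-s_4,\qquad\sum\left(\frac{i-j}4-r_4\right),$$
$$\sum([i=1]-\ell_5)-s_5,\qquad\sum\left(\frac{h-i}5-r_5\right),\qquad\sum[h=1]-s_6.$$
Multiply (7) by 270, and add these quantities to the right-hand side with coefficients 30, 10, 20, 5 and 40 respectively. The terms in $s_k$ total $60s_4-20s_5-40s_6\leqslant0$. We obtain
$$270\lambda\leqslant\sum\big(90+45t+10h+40[h=1]+F\big),\tag{8}$$
where
$$F=15i+20[i=1]-20\ell_5-5r_5+G,\qquad G=20j+30[j=1]-30\ell_4-10r_4.$$

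We first bound $G$.

- If $j\leqslant2$, then $G\leqslant50$.
- If $j\geqslant4$, then $\ell_4\geqslant j-3$ by lemma 7, and $G\leqslant50$.
- If $j=3<i$, then $\ell_4\geqslant1$ or $P$ is a 4-root, and $G\leqslant50$.
- If $j=i=3$, then $G\leqslant60$.

Next we bound $F$.

- If $i\leqslant2$, then $F\leqslant85$.
- If $i=3$, then $F\leqslant105$.
- If $i=h=4$, then $F\leqslant110$.
- If $i=4$ and $h=5$, then $\ell_5\geqslant1$ or $P$ is a 5-root, and $F\leqslant105$.
- If $i=5$, then $\ell_5\geqslant1$ by lemma 7, and $F\leqslant105$.

For $h=0,1,2,3,4,5$, the quantity $10h+40[h=1]+F$ is therefore at most 85, 135, 105, 135, 150 and 155 respectively. In every case it is at most $130+5h\leqslant130+5t$. Each term of (8) is thus at most $270+50(t-1)$. Summing over $O$ gives $\lambda\leqslant\beta+\frac5{27}(n-\beta)$. ∎

Together with theorem 1, this yields our last result.

**Corollary 2.** *On arbitrary graphs, graph-coloring is approximable within differential ratio 22/27, and unweighted maximum spanning star forest within standard ratio 22/27.*
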